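# SPARSE LATENT STATE DYNAMICS ARE IDENTIFIABLE FROM A DIMENSION-FREE NUMBER OF GENERIC LOGGED POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logged policies that respond to a latent state can fix its coordinates, but the existing guarantee needs $\lceil d/(k-1)\rceil$ environments for $d$ latent variables and $k$ actions. We show that $d$ drops out when the dynamics are sparse. We consider smooth, positive, nondegenerate nonparametric transitions, observed through unknown nonlinear injective emissions with additive noise of known law. Each variable interacts with at most $s$ variables, and $\kappa$ is the largest eigenspace dimension of a local transition matrix at one point. Our results are: (i) for almost all logged softmax weights, $\lceil(6s+4\kappa+1)/(k-1)\rceil$ environments identify the state, transitions and emissions up to a translation, among all models with this degree bound; (ii) this count is optimal up to an absolute constant; (iii) for linear-Gaussian dynamics with distinct eigenvalues and an acyclic graph with at most $c\le d-2$ children per node, the exact threshold is $\lceil(c+2)/(k-1)\rceil$, attained by an algorithm that is polynomial for fixed $c$; and (iv) for well-conditioned sparse linear dynamics, $O(s^2)$ Gaussian policy directions give recovery with quasi-polynomial error amplification.

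## 1 INTRODUCTION

A tutoring platform may track thousands of skills and deploy only a handful of assignment rules. Can so few rules determine all the skills and the way they influence one another?

Anonymous (2027) formalize this setting as the Latent Adaptive Selection Model (LASM), in which each environment selects among $k$ actions by a known softmax function of a hidden state. Together, $E$ policies respond to at most $m=E(k-1)$ latent directions. For linear-Gaussian dynamics, their identifiability condition requires these directions to span $\mathbb R^d$, which gives the threshold $\lceil d/(k-1)\rceil$. They leave nonlinear transitions and large $d$ open.

Their threshold is necessary when the dynamics are unrestricted. At that threshold, however, the policy logits already encode the whole state. The dynamics of practical interest, including those in their simulations, are sparse. Sparsity alone does not identify them either: a linear transition with distinct real eigenvalues has no cross-variable edges in its eigenbasis.

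We show that sparsity and a few policies succeed together. Suppose a change of coordinates has Jacobian $P$, with $\operatorname{rank}(P-I)=r$. Preserving the policies imposes $mr$ equations. We prove that preserving sparsity leaves only $O((s+\kappa)r)$ free parameters, for every $r$. The factor $r$ cancels and $d$ never enters. Our contributions:

- **Dimension-free nonparametric identifiability.** For smooth nondegenerate dynamics of degree $s$ with injective emissions, $6s+4\kappa+1$ generic policy directions identify the model up to translation (Theorem 1). The graph is unknown and may contain feedback and instantaneous edges.
- **Lower bounds.** Both $s$ and $\kappa$ are necessary in this count (Proposition 1).
- **Gaussian noise with arbitrary covariance.** Sparsity of the drift suffices. For acyclic graphs and distinct eigenvalues we obtain the exact threshold (Theorem 2).
- **Recovery for linear dynamics.** We give an exact algorithm for acyclic graphs, and a stability bound for well-conditioned sparse systems (Theorem 3).

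## 2 RELATED WORK

**Causal representation learning with few environments.** Recent results use about $\log d$ multi-target interventions, under linear mixing (Lee et al., 2026) or with paired observations (arXiv:2612.07642). For state space models, Tolle et al. (2026) use interventions that separate every pair of coordinates, which also takes at least $\log_2 d$ environments. Rajendran et al. (2024) avoid dependence on $d$ by recovering only a few linear concepts. We recover all $d$ variables. Our side information is different from theirs: it is the logged-policy anchor of Anonymous (2027).

**Identifiability from sparse mechanisms.** Lachapelle et al. (2026) identify latent variables up to graph-dependent mixing, assuming sufficient influence and no instantaneous effects. Li et al. (2025) allow instantaneous effects, under a graphical condition and a variability condition on third derivatives that vanish for additive Gaussian noise. Neither needs known policies. Theorem 1 needs no such variability and no graphical condition beyond the degree bound, so it covers linear-Gaussian and nonlinear models together. By Proposition 1, this class cannot be covered without policies. Like these works, we read sparsity from cross derivatives of a log density (Lin, 1997).

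**System identification and generic measurements.** Identifying a structured linear system within its similarity class is a classical problem (Glover & Willems, 1974). Hayden et al. (2014) use sparsity to reconstruct the network among measured nodes, and Coutino et al. (2019) estimate a feasible network under partial observation. Our proofs use dimension counting and covering arguments familiar from embedding theory (Sauer et al., 1991), phase retrieval (Balan et al., 2006) and low-rank recovery (Eldar et al., 2012). The new ingredient is a bound on sparsity-preserving coordinate changes that is proportional to their rank and independent of $d$.

## 3 PROBLEM FORMULATION

### 3.1 A Nonparametric Latent Adaptive Selection Model

**Definition 1 (Model).** Let $d,k\ge2$. In environment $e$, the state $Z_t\in\mathbb R^d$, action $A_t\in\{1,\dots,k\}$ and observation $X_t$ follow
$$Z_1\sim\mu,\qquad A_t\sim\tau^e(\cdot\mid Z_t),\qquad X_t=g_{A_t}(Z_t)+\xi_t,\qquad Z_{t+1}\sim p(\cdot\mid Z_t,A_t).$$
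Only $(A_t,X_t)$ is observed.

**Assumption 1 (Shared Smooth System).** The environments share the unknown $(\mu,p,g)$. The densities $\mu$ and $p$ are positive, and $p(z'\mid z,a)$ is smooth in $(z',z)$. Each $g_a$ is a smooth embedding into a Euclidean space, with closed image. The noises $\xi_t$ are i.i.d. and independent of the states and actions. Their law is known and has a nowhere vanishing characteristic function; $\xi_t=0$ is allowed.

A matrix is *$s$-sparse* if every row and every column has at most $s$ nonzero entries.

**Definition 2 (Degree).** A model has degree at most $s$ if, for each $a$, every row of the $2d\times2d$ Hessian of $\log p(z'\mid z,a)$ has at most $s$ entries that are not identically zero.

For example, take a dynamic Bayesian network in which each variable has at most $c$ parents and $c$ children, lagged or instantaneous. Its degree is at most $(c+1)^2$.

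### 3.2 Multi-Environment Setting

**Assumption 2 (Logged Softmax Policies).** For $e\le E$ and $a<k$,
$$\log\frac{\tau^e(a\mid z)}{\tau^e(k\mid z)}=w_a^{e\top}z+\beta_a^e,\tag{1}$$
with known coefficients. The rows $w_a^{e\top}$ form the matrix $W\in\mathbb R^{m\times d}$, where $m=E(k-1)$.

Competing models have the same $d$ and satisfy Assumptions 1–2. The next two assumptions concern only the true model.

**Assumption 3 (Separation).** If $p(z'\mid z,a)/p(z''\mid z,a)$ is constant in $(z,a)$, then $z'=z''$.

**Assumption 4 (Nondegenerate Coupling).** There is a pair $(z_0,a_0)$ with the following properties. Put $\ell(z',z)=\log p(z'\mid z,a_0)$ and $H(z',z)=(\partial_{z'_i}\partial_{z_j}\ell)_{ij}$.

1. $H(z_0,z)$ is invertible at $z=z_0$ and on a dense set of $z$.
2. Under $Z'\sim p(\cdot\mid z_0,a_0)$, the score $\nabla_z\ell(Z',z_0)$ has mean zero and $\nabla_z^2\ell(Z',z_0)$ is integrable.

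**Remark 1.** For analytic $p$, invertibility at $z=z_0$ implies invertibility on a dense set. Linear-Gaussian dynamics with an invertible transition matrix satisfy Assumptions 3–4. Our emission assumption is stronger than the collective observability of Anonymous (2027), because we require each $g_a$ to be injective and the noise to be additive with known law.

### 3.3 Identifiability Target

Two models are *observationally equivalent* if they give the same law of $(A_t,X_t)_{t\ge1}$ in every environment. Our positive results use only $t=1,2$.

**Definition 3 (Identifiability).** A model is identified within a class if every observationally equivalent member of the class is obtained from it by a translation $\widetilde Z_t=Z_t+b$.

Translations along $\ker W$ are undetectable. They change neither the graph nor a linear transition matrix.

## 4 NON-IDENTIFIABILITY UNDER TOO FEW POLICIES

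### 4.1 The Local Transition Matrix

**Lemma 1.** *Let two models with smooth positive policies satisfy Assumption 1, and let the first satisfy Assumption 3. If they are observationally equivalent, there is a diffeomorphism $h$ of $\mathbb R^d$ such that the second is obtained from the first by $\widetilde Z_t=h(Z_t)$. In particular, $\widetilde\tau^e(\cdot\mid h(z))=\tau^e(\cdot\mid z)$.*

*Proof.* See Appendix A.1. □

Write $P(z)=Dh(z)^{-1}$. Differentiating (1) gives
$$WP(z)=W.\tag{2}$$
When $m<d$, this equation has an infinite-dimensional family of solutions $h$. To restrict them, we construct a matrix that changes by similarity under every smooth change of coordinates.

**Definition 4 (Local Transition Matrix).** With $(z_0,a_0)$ as in Assumption 4, set
$$H_0=H(z_0,z_0),\qquad J=-\mathbb E\,\nabla_z^2\ell(Z',z_0),\qquad R=H_0^{-\top}J.$$
The *multiplicity* $\kappa$ of $R$, and of the model, is the largest dimension of a complex eigenspace of $R$.

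Suppose that
$$Z_{t+1}=f(Z_t,A_t)+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\Sigma),\quad\Sigma\succ0,\tag{3}$$
and put $B=D_zf(z_0,a_0)$. Then $H_0=\Sigma^{-1}B$ and $J=B^\top\Sigma^{-1}B$, so $R=B$. Distinct eigenvalues give $\kappa=1$.

### 4.2 Obstructions to Identifiability

The *graph* of a model (3) has an edge $j\to i$, for $i\ne j$, if $\partial f_i/\partial z_j\not\equiv0$. Self-dependence is always allowed. The model is *linear* if $f(z,a)=Bz+v_a$.

**Proposition 1 (Lower Bounds).** *Let $W$ be any policy matrix.*

*(a) Let $2\le s\le2d$ and $1\le\kappa\le d$. If $m<\max\{\lfloor s/2\rfloor,\kappa\}$, then some linear model of degree 2 and multiplicity at most $\kappa$ is not identified among models of degree at most $s$. This model satisfies Assumptions 1–4, and its dynamics do not depend on $W$.*

*(b) If $m\le d-2$, there are two observationally equivalent linear models, depending on $W$, with distinct eigenvalues and different graphs. Each graph is a directed path together with isolated nodes.*

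*Proof sketch.* For (a), reflect the state along a vector of $\ker W$ that has small support or lies in an eigenspace. For (b), tune the weights along a path so that the effect of one extra edge is confined to $\ker W$. Appendix A.2 gives the constructions. □

Part (b) explains the order of quantifiers below. We fix the system first, and then allow all $W$ outside a Lebesgue null set. An arbitrarily small Gaussian perturbation of any given weights meets this requirement almost surely.

## 5 IDENTIFIABILITY FROM A BOUNDED NUMBER OF ENVIRONMENTS

### 5.1 Resolving the Frame without Spanning It

The first lemma replaces the spanning condition by a parameter count. The second supplies the counts.

**Lemma 2 (Anchoring).** *Let $\mathcal P\subset GL_d(\mathbb R)$ be semialgebraic and closed under multiplication by nonzero scalars. Suppose that*
$$\dim\{P\in\mathcal P:\operatorname{rank}(P-I)=r\}\le Nr\qquad(1\le r\le d).$$
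*If $m>N\ge0$, then for almost every $W$, each $P\in\mathcal P$ that has all rows of $W$ as left eigenvectors is scalar. In particular, $WP=W$ forces $P=I$.*

**Lemma 3 (Low Rank Leaves Few Parameters).** *Fix $T,R\in\mathbb R^{d\times d}$ and an integer $\rho\ge0$.*

*(a) The $s$-sparse matrices $\widetilde T$ with $\operatorname{rank}(\widetilde T-T)\le\rho$ form a set of dimension at most $2s\rho$. For symmetric $T$ and $\widetilde T$, the bound is $s\rho$.*

*(b) Let $T$ be $s$-sparse. The matrices $\widetilde T$ with no more nonzero entries than $T$ and $\operatorname{rank}(\widetilde T-T)\le\rho$ form a set of dimension at most $8s^2\rho$.*

*(c) Let $R$ have multiplicity $\kappa$. The real matrices of rank at most $\rho$ that commute with $R$ form a set of dimension at most $2\kappa\rho$.*

*Proof.* See Appendix A.3 for both lemmas. □

### 5.2 Identifiability of Nonparametric Dynamics

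**Theorem 1 (Dimension-Free Identifiability).** *Fix a system of degree at most $s$ and multiplicity $\kappa$ that satisfies Assumptions 1, 3 and 4. Suppose that*
$$E(k-1)\ge6s+4\kappa+1.$$
*Then the following hold for almost every $W$.*

*(a) Under Assumption 2, the model is identified among all models of degree at most $s$.*

*(b) Replace the right side of (1) by $\psi_a^e(w_a^{e\top}z)$, where the links $\psi_a^e$ are unknown smooth functions with nonvanishing derivative and may differ between models. Then every observationally equivalent model of degree at most $s$ satisfies $\widetilde Z_t=\lambda Z_t+b$ for a scalar $\lambda\ne0$ and a vector $b$.*

*Proof.* See Appendix A.4. □

The policies are blind to at least $d-m$ directions, and the theorem recovers those directions as well. By (b), the temperatures and intercepts of the policies need not be logged if one global scale may be left free.

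### 5.3 Minimum Number of Environments

Let $E^\star$ be the least $E$ for which the conclusion of Theorem 1(a) holds, for almost every $W$, for each such system of multiplicity at most $\kappa$. For $2\le s\le2d$ and $1\le\kappa\le d$, Theorem 1 and Proposition 1(a) give
$$\left\lceil\frac{\max\{\lfloor s/2\rfloor,\kappa\}}{k-1}\right\rceil\le E^\star\le\left\lceil\frac{6s+4\kappa+1}{k-1}\right\rceil .$$
The two sides differ by at most an absolute factor.

The original LASM allows any noise covariance, so its degree can be large even when $B$ is sparse. The next theorem covers this case.

**Theorem 2 (Arbitrary Noise Covariance).** *Fix a system of the form (3) under Assumptions 1–3. Let $B=D_zf(z_0,a_0)$, at any fixed pair $(z_0,a_0)$, have multiplicity $\kappa$. Competitors also have the form (3), with arbitrary covariance. The following hold for almost every $W$.*

*(a) If $D_zf$ is everywhere $s$-sparse and $m\ge4s+4\kappa+1$, the model is identified among models with $s$-sparse drift Jacobians.*

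*(b) If the model is linear, $B$ is $s$-sparse and $m\ge16s^2+4\kappa+1$, it is identified among linear models whose transition matrix has no more nonzero entries than $B$.*

*(c) Let $\mathcal D_c$ be the class of models whose graph is acyclic with at most $c$ children per node. Suppose the model lies in $\mathcal D_c$ and $B$ has distinct eigenvalues. If $m\ge c+2$, it is identified within $\mathcal D_c$. If $m\le c+1\le d-1$ and the model is linear with at least one edge, then an observationally equivalent linear member of $\mathcal D_c$ has a different graph.*

*Proof.* See Appendix A.5. □

By (b), $B$ is the unique sparsest linear explanation of the data, so selecting it does not require knowing $s$. By (c), when $d\ge c+2$, every linear model in $\mathcal D_c$ with distinct eigenvalues and at least one edge has the same threshold,
$$\left\lceil\frac{c+2}{k-1}\right\rceil .$$

## 6 THE SPARSE ANCHORING ALGORITHM

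We now take linear dynamics and a representation $\widehat Z=GZ$ with unknown invertible $G$. As in the MAILE estimator of Anonymous (2027), regressions of the next state and of the action on $\widehat Z$ estimate
$$\widehat B=GBG^{-1},\qquad\widehat W=WG^{-1}.$$
MAILE then solves $\widehat WG=W$, which determines $G$ only if $m\ge d$. We replace this last step.

**Algorithm 1** Sparse anchoring (acyclic graphs, exact inputs)

**Require:** $\widehat B$ and its eigenvalues, $\widehat W$, $W$, and the bound $c$.
**Ensure:** The transition matrix $B$.

1. Start with no recovered nodes.
2. Find an unrecovered node $j$, an eigenvalue $\lambda$, and a set $S$ of at most $c$ recovered nodes for which the following linear system has a solution:
$$\widehat Wx=We_j,\qquad(\widehat B-\lambda I)x\in\operatorname{span}\{x_i:i\in S\}.$$
3. Set $x_j=x$ and mark $j$ as recovered. Repeat step 2 until all nodes are recovered.
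4. **return** $\widehat G^{-1}\widehat B\widehat G$, where $\widehat G=[x_1,\dots,x_d]$.

Under the sufficient conditions of Theorem 2(c), the algorithm returns $B$ after solving at most $(d+1)^{c+3}$ linear systems (Appendix A.5).

**Inexact inputs.** Uniqueness by itself would allow errors to grow exponentially in $d$. The next theorem excludes this for well-conditioned systems, with or without cycles. All norms are operator norms.

**Theorem 3 (Stability).** *There is an absolute constant $C$ with the following property. Let $B=V\Lambda V^{-1}$ be $s$-sparse, with $\Lambda$ diagonal and $\|B\|\le1$. Suppose that $\|V\|\|V^{-1}\|\le\gamma$ and that the eigenvalues are at least $1/\gamma$ apart, where $\gamma\ge2$. Let $W$ have i.i.d. standard normal entries, with $m\le d$ and $\alpha:=m/(Cs^2)\ge16$. Fix $K\ge(d\gamma)^C$ and $\delta\in(0,1)$, and put*
$$\varepsilon=\delta\,K^{-4-6\log d/\log\alpha}.$$
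*With probability at least $1-(3+\log(1/\delta))/K$, every $P$ satisfying*
$$\|P\|,\|P^{-1}\|\le\gamma,\qquad\min_{\widetilde B\ s\text{-sparse}}\|P^{-1}BP-\widetilde B\|\le\varepsilon,\qquad\|WP-W\|\le\varepsilon\tag{4}$$
*has $\|P-I\|\le\delta$.*

*Proof.* See Appendix A.6. □

To apply the theorem, suppose that $\|G^{\pm1}\|\le\sqrt\gamma$ and that $\widehat B,\widehat W$ have errors at most $\varepsilon/(2\gamma)$. Choose any $\widehat G$ with $\|\widehat G^{\pm1}\|\le\sqrt\gamma$ such that $\widehat G^{-1}\widehat B\widehat G$ is within $\varepsilon/2$ of an $s$-sparse matrix and $\|\widehat W\widehat G-W\|\le\varepsilon/2$. The true $G$ is one such choice. Then $P=G^{-1}\widehat G$ satisfies (4), so on the event of the theorem $\widehat G^{-1}\widehat B\widehat G$ is within $2\gamma\delta+\varepsilon$ of $B$.

For $K=(d\gamma)^C$ and $m=O(s^2)$, the amplification $\delta/\varepsilon$ is $(d\gamma)^{O(\log d)}$. It is polynomial in $d\gamma$ if $\alpha\ge d^\nu$ for a fixed $\nu>0$.

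## 7 CONCLUSION

For smooth nondegenerate latent dynamics with injective emissions, the number of generic logged policies needed is determined, up to a constant, by the interaction degree and a spectral multiplicity. It does not grow with the number of latent variables. Several questions remain open: the exact constant for general graphs, an efficient algorithm in the presence of cycles, stability in the nonparametric model, and emissions that are injective only jointly across actions.

## A APPENDIX

### A.1 Proof for Lemma 1

*Proof.* We first remove the noise, as in Khemakhem et al. (2020). Dividing characteristic functions for each pair of actions shows that $(A_t,g_{A_t}(Z_t))_{t=1,2}$ has the same law in both models.

Given $A_1=a$, the support of $g_a(Z_1)$ is the closed set $g_a(\mathbb R^d)$. So $g_a$ and $\widetilde g_a$ have the same image, and $h_a=\widetilde g_a^{-1}\circ g_a$ is a diffeomorphism. Comparing the conditional laws of the second step given the first yields
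$$p(z'\mid z,a)\,\tau^e(b\mid z')=\widetilde p(h_b(z')\mid h_a(z),a)\,\widetilde\tau^e(b\mid h_b(z'))\,|\det Dh_b(z')|.\tag{5}$$
This holds almost everywhere, and hence everywhere by continuity.

Fix $y$. By (5), for each $b$ the function $(z,a)\mapsto p(h_b^{-1}(y)\mid z,a)$ is proportional to $(z,a)\mapsto\widetilde p(y\mid h_a(z),a)$. The latter does not involve $b$. Assumption 3 therefore shows that all the $h_b$ equal a single map $h$.

Summing (5) over $b$ gives
$$p(z'\mid z,a)=\widetilde p(h(z')\mid h(z),a)\,|\det Dh(z')|.\tag{6}$$
Dividing (5) by (6) gives the policy identity. Finally, $\widetilde g_a=g_a\circ h^{-1}$, and the law of the first step gives $\widetilde\mu=h_*\mu$. □

### A.2 Proof for Proposition 1

*Proof.* If $P$ is invertible and $WP=W$, the substitution $\widetilde Z=P^{-1}Z$ turns a linear model into an equivalent one with the same policies and
$$\widetilde B=P^{-1}BP,\qquad\widetilde\Sigma=P^{-1}\Sigma P^{-\top},\qquad\widetilde g_a(y)=g_a(Py).\tag{7}$$
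Since $g_a$ is injective, this is a translate only if $P=I$.

(a) Take $\Sigma=I$ and $B$ diagonal with entries in $(0,1)$. Let $P=I-2uu^\top$ for a unit vector $u\in\ker W$, chosen as follows.

If $m<b:=\lfloor s/2\rfloor$, take distinct diagonal entries and let $u$ be supported on the first $b$ coordinates. Then $\widetilde\Sigma=I$, and $\widetilde B$ is block diagonal with blocks of size at most $b$. The new model has degree at most $2b\le s$.

If $m<\kappa$, let $B$ have multiplicity $\kappa$ and choose $u$ in an eigenspace of that dimension. Then $\widetilde B=B$ and $\widetilde\Sigma=I$, so the degree is unchanged.

(b) Since $\dim\ker W\ge2$, there is a nonzero $u\in\ker W$ with $u_d=0$. Let $\{i_1,\dots,i_n\}$ be its support. Give $B$ distinct diagonal entries in $(0,1)$ and put $\lambda=B_{dd}$. Let its only off-diagonal entries be
$$B_{i_l,i_{l-1}}=(\lambda-B_{i_li_l})\,u_{i_l}/u_{i_{l-1}},\qquad2\le l\le n.$$
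Then $(B-\lambda I)u=\theta e_{i_1}$ with $\theta\ne0$, and $e_d^\top B=\lambda e_d^\top$. Taking $P=I+ue_d^\top$ gives $\widetilde B=B+\theta e_{i_1}e_d^\top$. This adds the edge $d\to i_1$ to the path $i_1\to\dots\to i_n$. □

### A.3 Proofs for Lemmas 2 and 3

We use the following facts about semialgebraic sets and maps (Bochnak et al., 1998, §2.8 and §9.3).

- The dimension of a finite union is the largest dimension of its members.
- Taking an image does not increase dimension.
- If all nonempty fibres of a map have dimension at most $n$, the dimension of the domain is at most that of the image plus $n$. Equality holds if they all have dimension exactly $n$.
- A set whose dimension is below that of the ambient space is Lebesgue null.

*Proof of Lemma 2.* Discard the null set of $W$ that have a zero row. Suppose a nonscalar $P\in\mathcal P$ has every row of $W$ as a left eigenvector. Among its real eigenvalues, choose one with the largest eigenspace, and divide $P$ by it. Then $r=\operatorname{rank}(P-I)\ge1$, and every real eigenspace of $P$ has dimension at most $d-r$.

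For fixed $r$, these normalized matrices form a semialgebraic set of dimension at most $Nr$. Given $P$, each row of $W$ lies in a finite union of subspaces of dimension at most $d-r$. The pairs $(P,W)$ therefore form a set of dimension at most
$$Nr+m(d-r)<md.$$
Its projection to $W$ is null. Take the union over $r$. □

*Proof of Lemma 3.* Write $D=\widetilde T-T$.

(a) Fix the support of $\widetilde T$, the rank $\rho'\le\rho$ of $D$, and index sets $S,S'$ of size $\rho'$ for which $D[S,S']$ is invertible. There are finitely many choices. The skeleton identity
$$D=D[:,S']\;D[S,S']^{-1}\;D[S,:]$$
shows that $\widetilde T$ is determined by its rows in $S$ and its columns in $S'$. These contain at most $2s\rho'$ free entries. For symmetric $D$ we may take $S=S'$, and then the rows suffice.

(b) Let $n>0$ be the number of nonzero entries of $D$. Passing from $T$ to $\widetilde T$ deletes at least as many entries as it creates. So at least $n/2$ nonzero entries of $D$ lie in the support of $T$. By König's edge-colouring theorem, $t\ge n/(2s)$ of these lie in distinct rows and columns.

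Join two of these entries, $(i,j)$ and $(i',j')$, if $D_{ij'}\ne0$ or $D_{i'j}\ne0$. This graph has at most $n-t$ edges. By Turán's theorem it has an independent set of size at least
$$\frac{t^2}{t+2(n-t)}\ge\frac{t^2}{2n}\ge\frac n{8s^2}.$$
An independent set gives an invertible diagonal submatrix of $D$, after reordering. Hence $n\le8s^2\rho$, which bounds the dimension.

(c) By the rational canonical form, each of $R$ and $R^\top$ is a direct sum of $\kappa$ cyclic blocks. So there are $V,U\in\mathbb R^{d\times\kappa}$ such that the columns of $\{R^nV\}_{n\ge0}$ span $\mathbb R^d$, as do those of $\{(R^\top)^nU\}_{n\ge0}$.

Let $X$ commute with $R$ and have rank $\rho'\ge1$. Factor $X=YZ$ with $Y\in\mathbb R^{d\times\rho'}$ and $Z\in\mathbb R^{\rho'\times d}$. There is a unique $A$ with $RY=YA$ and $ZR=AZ$. The identities
$$U^\top R^nY=U^\top YA^n,\qquad ZR^nV=A^nZV$$
show that $(A,U^\top Y,ZV)$ determines $(Y,Z)$. The set of all such pairs $(Y,Z)$ thus has dimension at most $\rho'^2+2\kappa\rho'$. The factorizations of a given $X$ form a copy of $GL_{\rho'}(\mathbb R)$, of dimension $\rho'^2$. Subtracting gives the claim. □

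### A.4 Proof for Theorem 1

*Proof.* Take an equivalent model of degree at most $s$. Let $h$ be given by Lemma 1, and put $\varphi=h^{-1}$ and $P(z)=D\varphi(h(z))$. For each row $w^\top$ of $W$, the policy identity reads
$$\widetilde\psi(w^\top y)=\psi(w^\top\varphi(y)).$$
Differentiating shows that $w^\top$ is a left eigenvector of every $P(z)$. This holds in both (a) and (b).

**Step 1: transformation rules.** By (6),
$$\widetilde\ell(y',y)=\ell(\varphi(y'),\varphi(y))+\log|\det D\varphi(y')|.$$
Hence, at $y'=h(z')$ and $y=h(z)$,
$$\widetilde H(y',y)=P(z')^\top H(z',z)P(z),\tag{8}$$
$$\nabla_y^2\widetilde\ell=P(z)^\top(\nabla_z^2\ell)P(z)+\sum_i(\partial_{z_i}\ell)\,\nabla^2\varphi_i(y).$$
Set $z=z_0$ and average the second identity over $Z'\sim p(\cdot\mid z_0,a_0)$. The last sum vanishes by Assumption 4. Averaging preserves entries that are identically zero. So $P(z_0)$ belongs to
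$$\mathcal P=\{P\in GL_d(\mathbb R):P^\top H_0P\text{ and }P^\top JP\text{ are }s\text{-sparse}\}.$$
This set is semialgebraic and closed under nonzero scaling. It depends neither on $W$ nor on the competitor.

**Step 2: the Jacobian at $z_0$.** On $\{P\in\mathcal P:\operatorname{rank}(P-I)=r\}$, consider the map
$$P\mapsto(P^\top H_0P,\;P^\top JP).$$
For any $T$, the matrix $P^\top TP-T=(P-I)^\top TP+T(P-I)$ has rank at most $2r$. Since $J$ is symmetric, Lemma 3(a) bounds the dimension of the image by $4sr+2sr$.

Suppose $P$ and $P_1$ have the same image. Because
$$(P^\top H_0P)^{-\top}(P^\top JP)=P^{-1}RP,$$
the matrix $PP_1^{-1}-I=(P-P_1)P_1^{-1}$ commutes with $R$. Its rank is at most $2r$. By Lemma 3(c), each fibre has dimension at most $4\kappa r$.

Lemma 2 therefore applies with $N=6s+4\kappa$. For almost every $W$, it gives $P(z_0)=\lambda_0I$ with $\lambda_0\ne0$.

**Step 3: all other points.** Choose a countable dense set $\mathcal Z$ on which $H(z_0,z)$ is invertible. For $z\in\mathcal Z$, equation (8) with $z'=z_0$ places $P(z)$ in
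$$\mathcal P_z=\{P\in GL_d(\mathbb R):H(z_0,z)P\text{ is }s\text{-sparse}\}.$$
The map $P\mapsto H(z_0,z)P$ is injective, and $H(z_0,z)P-H(z_0,z)$ has the same rank as $P-I$. By Lemma 3(a), Lemma 2 applies with $N=2s$.

We have now excluded countably many null sets of $W$, none of which depends on the competitor. Outside their union, $P(z)$ is scalar on $\mathcal Z$, and hence everywhere by continuity.

It follows that $\varphi_i$ depends only on $y_i$, and that $\varphi_i'(y_i)=\varphi_j'(y_j)$ for all $y,i,j$. Since $d\ge2$, these derivatives equal one constant. This proves (b). In (a), equation (2) forces the constant to be 1. □

### A.5 Proof for Theorem 2 and Algorithm 1

*Proof.* We first show that the map $h$ of Lemma 1 is affine. Write $\omega=(z,a)$ and fix $\omega_0$. The function
$$z'\mapsto\log p(z'\mid\omega)-\log p(z'\mid\omega_0)$$
is affine, with gradient $\Sigma^{-1}(f(\omega)-f(\omega_0))$. By Assumption 3 these gradients span $\mathbb R^d$. So $d$ such functions form an invertible affine map $t$. By (6), $t=\widetilde t\circ h$, where $\widetilde t$ consists of the corresponding affine functions of the competitor. Hence $h^{-1}=t^{-1}\circ\widetilde t$ is affine.

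Let $P$ be the linear part of $h^{-1}$. Then $WP=W$, and the competitor's drift Jacobian at $(h(z_0),a_0)$ is $\widetilde B=P^{-1}BP$. Identification amounts to showing $P=I$.

**Parts (a) and (b).** If $\operatorname{rank}(P-I)=r$, then
$$\widetilde B-B=P^{-1}\big(B(P-I)-(P-I)B\big)$$
has rank at most $2r$. By Lemma 3(a) and (b), the possible $\widetilde B$ form a set of dimension at most $4sr$ in part (a), and at most $16s^2r$ in part (b). As in Appendix A.4, each fibre of $P\mapsto\widetilde B$ has dimension at most $4\kappa r$. Scaling $P$ does not change $\widetilde B$, so Lemma 2 gives $P=I$.

**Part (c), sufficiency.** For an eigenvalue $\lambda$ of $B$ and a set $S$ of at most $c$ nodes, let
$$L_{\lambda,S}=\{x:(B-\lambda I)x\in\operatorname{span}(e_i:i\in S)\}.$$
This space has dimension at most $c+1$. If $m\ge c+2$, almost every $W$ is injective on each of the finitely many spaces $\mathbb Re_j+L_{\lambda,S}$. For such $W$,
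$$x\in L_{\lambda,S}\ \text{ and }\ Wx=We_j\quad\Longrightarrow\quad x=e_j.\tag{9}$$

Column $j$ of the identity $BP=P\widetilde B$ reads
$$(B-\widetilde B_{jj}I)Pe_j=\sum_{i\ne j}\widetilde B_{ij}Pe_i.$$
The competitor's graph is acyclic, so $\widetilde B_{jj}$ is an eigenvalue of $\widetilde B$ and hence of $B$. Process the nodes of that graph with children before parents. If $Pe_i=e_i$ for every child $i$ of $j$, then (9) gives $Pe_j=e_j$. By induction, $P=I$.

**Part (c), necessity.** By appending random rows to $W$, we may assume $m=c+1$. Choose a node $j$ with no parent and with a child $i$. Put $\lambda=B_{jj}$ and $\Pi=\{x:x_j=0\}$. Then $\Pi$ is invariant under $B$. As the eigenvalues are distinct, $B-\lambda I$ is invertible on $\Pi$ and has range $\Pi$.

Choose a set $S$ of $c$ nodes that avoids $i$ and $j$, and write $L=L_{\lambda,S}$. Both $L$ and $\mathbb Re_j+(L\cap\Pi)$ have dimension $c+1$. Almost every $W$ maps each of them bijectively onto $\mathbb R^m$. The first bijection gives $x\in L$ with $Wx=We_j$, and the second shows that $x\notin\Pi$.

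Let $P$ be the identity matrix with column $j$ replaced by $x$. It is invertible and satisfies $WP=W$. The matrix $\widetilde B=P^{-1}BP$ agrees with $B$ outside column $j$, and
$$\widetilde Be_j=\lambda e_j+(B-\lambda I)x.$$
So $j$ still has no parent, and its children now lie in $S$. The equivalent model (7) belongs to $\mathcal D_c$ and lacks the edge $j\to i$.

**Algorithm 1.** Suppose $x_i=Ge_i$ for every recovered node. Any solution $x$ in step 2 has $G^{-1}x\in L_{\lambda,S}$ and $WG^{-1}x=We_j$. So $x=Ge_j$ by (9).

By acyclicity, some unrecovered $j$ has only recovered children. Then $Ge_j$ solves the system with $\lambda=B_{jj}$ and $S$ the set of those children. The algorithm therefore completes $d$ rounds, each testing at most $d^2(d+1)^c$ systems, and ends with $\widehat G=G$. □

### A.6 Proof for Theorem 3

*Proof.* We repeat the count of Theorem 2(a) with numerical ranks at a sequence of scales. Write $x\lesssim y$ if $x\le(d\gamma)^{c_0}y$ for an absolute constant $c_0$. Take $C\ge144$ large enough that $K$ dominates the finitely many such factors below.

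Let $\mathcal F$ be the set of $P$ satisfying the conditions in (4) that do not involve $W$. For each $P\in\mathcal F$, fix an $s$-sparse approximant $\widetilde B_P$. Put $\eta_l=K^{-l}$. For $l\ge0$, let $r_l(P)$ be the number of singular values of $P-I$ that exceed $\eta_l$, and put $S_L=r_0+\dots+r_L$. The diameter of $\mathcal F$ is at most $\eta_{-1}$.

**Step 1: refining a cover.** *Let $l\ge1$ and $\varepsilon\le\eta_l$. Suppose $\mathcal G\subset\mathcal F$ has diameter at most $\eta_{l-2}$, and that $r_l=r$ on $\mathcal G$. Then $\mathcal G$ splits into at most $K^{142s^2r}$ sets of diameter at most $\eta_{l-1}$.*

The difference of any two members of $\mathcal G$ is within $2\eta_l$ of a matrix of rank at most $2r$. Fix $P_1\in\mathcal G$ and put $D_P=\widetilde B_P-\widetilde B_{P_1}$. We have
$$P^{-1}BP-P_1^{-1}BP_1=P^{-1}\big[B(P-P_1)-(P-P_1)P_1^{-1}BP_1\big].$$
So there is a common $\theta$, with $\eta_l\le\theta\lesssim\eta_l$, such that each $D_P$ is within $\theta$ of a matrix of rank at most $4r$. Also $\|D_P\|\lesssim\eta_{l-2}$, so $\|D_P\|\le K^3\theta$.

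The matrix $D_P$ is $2s$-sparse. We claim that at most $32s^2r$ of its entries exceed $\theta$ in modulus. Select such entries greedily. After selecting $(i,j)$, discard every nonzero entry $(i',j')$ with $(D_P)_{ij'}\ne0$ or $(D_P)_{i'j}\ne0$. Each selection discards at most $8s^2$ entries, including itself. If the claim failed, we would obtain a diagonal submatrix of order $4r+1$ with all singular values above $\theta$. This contradicts the rank approximation.

Record the positions of these large entries and their values to accuracy $\theta$. The number of possible records is at most
$$\big(1+d^2(2K^3+1)\big)^{32s^2r}\le K^{128s^2r}.$$

Now fix a record and a matrix $P_2$ that has it. Any $P$ with the same record satisfies $\|P^{-1}BP-P_2^{-1}BP_2\|\lesssim\eta_l$. Thus $X=PP_2^{-1}-I$ satisfies $\|BX-XB\|\lesssim\eta_l$. By the eigenvalue separation, the off-diagonal part of $Y=V^{-1}XV$ has norm $\lesssim\eta_l$.

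Moreover, $Y$ is within distance $\lesssim\eta_l$ of a matrix of rank at most $2r$. Hence there is a common $\theta'$, with $\eta_l\le\theta'\lesssim\eta_l$, such that at most $2r$ diagonal entries of $Y$ exceed $\theta'$ in modulus. None exceeds $K^3\theta'$. Record their positions, and their real and imaginary parts to accuracy $\theta'$. This gives at most
$$\big(1+d(2K^3+1)^2\big)^{2r}\le K^{14r}$$
further records. Matrices that share both records are at distance $\lesssim\eta_l$, hence at most $\eta_{l-1}$. This completes Step 1.

**Step 2: excluding one rank profile.** Fix $L\ge3$ with $\varepsilon\le\eta_L$, and a profile $(r_0,\dots,r_L)$. Apply Step 1 for $l=1,\dots,L$. It splits the members of $\mathcal F$ with this profile into at most $K^{142s^2S_L}$ sets of diameter at most $\eta_{L-1}$. Choose a representative of each set, independently of $W$.

Suppose $\|W\|\le K/2$. If a set contains a matrix with $\|W(P-I)\|\le\varepsilon$, its representative $P_*$ satisfies $\|W(P_*-I)\|\le\eta_{L-2}$. Let $\sigma_i$ and $u_i$ be the singular values and left singular vectors of $P_*-I$. Then $\sigma_i|w^\top u_i|\le\eta_{L-2}$ for every $i$ and every row $w^\top$ of $W$. The variables $w^\top u_i$ are independent standard normals, so this event has probability at most
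$$\prod_{i:\,\sigma_i>0}\min\{1,\eta_{L-2}/\sigma_i\}^m\le K^{-mS_{L-3}}.$$
For the last inequality, consider a singular value that is first counted at level $l\le L-3$. It contributes $L-2-l$ to $S_{L-3}$, and it satisfies $\eta_{L-2}/\sigma_i\le K^{-(L-2-l)}$.

Call the profile *slow* if $1\le S_L\le\alpha S_{L-3}$. In that case $mS_{L-3}\ge Cs^2S_L$. By the union bound over representatives, the probability that $\|W\|\le K/2$ and some $P$ with this profile satisfies (4) is at most
$$K^{-(C-142)s^2S_L}\le K^{-2S_L}.$$

**Step 3: every distant matrix has a slow profile.** Let $P\in\mathcal F$ with $\|P-I\|>\delta$, and let $l_0$ be the first index with $r_{l_0}>0$. Then $\eta_{l_0}\ge\delta/K$. So $l_0$ takes at most $2+\log(1/\delta)$ values.

Put $n=\lceil2\log d/\log\alpha\rceil$. If none of the profiles ending at $L=l_0+3,\,l_0+6,\dots,l_0+3n$ were slow, we would have
$$\alpha^n<S_{l_0+3n}\le(3n+1)d\le4^nd\le\alpha^{n/2}d\le\alpha^n,$$
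a contradiction. So one of them is slow. Step 2 applies to it, because $\varepsilon\le\delta K^{-3n-1}\le\eta_{l_0+3n}$.

For given $l_0$, the profiles with sum $S$ are compositions of $S$ into positive parts, so there are at most $2^{S-1}$ of them. Their total contribution to the failure probability is at most
$$\sum_{S\ge1}2^{S-1}K^{-2S}\le1/K.$$
Finally, Markov's inequality applied to $\|W\|_F^2$ gives $\mathbb P(\|W\|>K/2)\le4d^2/K^2\le1/K$. Summing over $l_0$ and adding this term proves the theorem. □
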